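# A three-value threshold for gradient-free online distributed optimization with pseudoconvex cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many function values per round are needed to track the minimizer of a time-varying pseudoconvex cost. The values are exact and the costs are fixed in advance. The sum of the local costs is Lipschitz and pseudoconvex on a fixed neighborhood of a compact convex set in $\mathbb R^m$; it need not be smooth or strongly pseudoconvex. For $n$ agents on a $B$-strongly connected digraph, we show that three values per agent and round give expected dynamic regret $O(nB\,m(m+\ln T)(\ln T)^2(1+\Theta_T))$, where $\Theta_T$ is the path length of the minimizers. The agents have labels, share a random seed, and know the horizon $T$ but not $\Theta_T$. No polynomial running time is claimed. We then show that two values do not suffice. On the unit ball with $m\ge5$, every two-value algorithm with bounded queries has worst-case regret $\Omega(T^{1/2-1/(m-2)})$, even when $\Theta_T\le1$. When only comparisons are observed, the same kind of gap separates one comparison per round from two, already for convex costs in dimension three.

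**Keywords** Multi-agent system · Online distributed optimization · Pseudoconvex optimization · Multi-point feedback · Dynamic regret

## 1 Introduction

In online distributed optimization, agents choose decisions before learning their current costs and cooperate over a network to minimize the sum. Performance is commonly measured by dynamic regret, and the difficulty of an instance by the path length $\Theta_T$ of its minimizers [3, 4].

When gradients are unavailable, agents evaluate their costs at a few points. For convex costs, two values per round give the same order in $T$ for static regret as gradients do [5]. Dynamic regret $O(\sqrt{T(1+\Theta_T)})$ is obtained from two values in [6], and against arbitrary comparators in [7]. Regret $O(1+\Theta_T)$ is also obtained in [6], but from full information or under smoothness and further conditions. Comparison feedback is studied in [9, 10] for a fixed objective, and in [11] for changing convex costs with noisy comparisons.

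For pseudoconvex costs, the available bounds grow polynomially in $T$ even when the minimizer is fixed. The rate $O(\sqrt{T(1+\Theta_T)})$ is proved in [8] for one agent under a quantitative condition called weak pseudo-convexity. Strongly pseudoconvex sums are treated with gradients in [2]. Yan, Li, Lu and Xu [1] replace the gradients by a multi-point estimator and state the bound $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$. Their bound needs smoothness and strong pseudomonotonicity, and it does not improve with the number of points.

Motivated by [1], we ask whether these assumptions are needed and what additional points are worth. Our results are as follows.

- Three values give regret linear in $1+\Theta_T$ and polylogarithmic in $T$. This covers Lipschitz sums that are pseudoconvex near the constraint set, Lipschitz convex sums, and the cost class of [1].
- For general pseudoconvex costs and $m\ge5$, two values cannot give such a bound. Once $m\ge2+\ln T$, their minimax regret on the unit ball under a path budget $1\le P\le T/m$ is of order exactly $\sqrt{mPT}$.

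Thus the third value can reduce the regret from polynomial to polylogarithmic in $T$. To our knowledge, this separation is new. It concerns information rather than computation: our algorithm solves nonconvex subproblems, and it relays labelled scalars instead of averaging states.

The closest upper bounds concern low-regret cutting planes [12–14], where the target is fixed and an exact normal vector is observed in each round. As in [13, 14], we use added curvature to pay for each step, and nonnegativity of the instantaneous regret to pay for that curvature. Here the target moves and only two signs are observed. Our decision is a Gaussian version of the functional Steiner point of a work function [15]; see also [16]. Its analysis draws on follow-the-perturbed-leader [17–19], and its exploration metric is a regularized Lewis position [20]. The new ingredients are an estimator that updates only when two comparisons disagree, and a family of costs that makes every single comparison noisy.

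Section 2 gives the model and the algorithm, and Sect. 3 gives the main results. Section 4 contains an example and Sect. 5 concludes. The lemmas are proved in the Appendix.

**Notations** The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. We write $a_+=\max\{a,0\}$ and $\operatorname{sgn}0=0$. The letters $c,C$ denote positive absolute constants. Expectation over $v$ alone is $\mathbb E_v$.

## 2 Problem formulation

### 2.1 Basic graph theory

Agents $\mathcal V=\{1,\dots,n\}$ communicate over digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. In each round they decide, evaluate their costs, and then transmit. They know their labels, $n$, $B$ and $T\ge2$, and they share a random seed.

**Assumption 1** For each integer $k\ge0$, the digraph with edge set $\bigcup_{t=kB+1}^{(k+1)B}\mathcal E(t)$ is strongly connected.

Put $\tau=nB$. If every holder of a message forwards it, each such window brings it to a new agent until all hold it. Any $\tau$ consecutive rounds contain $n-1$ complete windows. Hence data observed in round $t$ are known to everyone before round $t+\tau$.

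### 2.2 Online distributed optimization

Let $\Omega\subset\mathbb R^m$ be compact and convex, with diameter $D$, and suppose it contains a ball $z_0+r_0\mathbb B$ with $r_0>0$. The local costs $\psi_i^t$ are fixed in advance, and $\psi^t=\sum_i\psi_i^t$. Fix any minimizers $z^*(t)$ of $\psi^t$ on $\Omega$. For decisions $z_i(t)\in\Omega$, define

$$\mathcal R_i^d(T)=\sum_{t=1}^T\big(\psi^t(z_i(t))-\psi^t(z^*(t))\big),\qquad \Theta_T=\sum_{t=1}^{T-1}\|z^*(t+1)-z^*(t)\|.$$

In a *$Q$-value algorithm*, each agent obtains at most $Q$ exact values of its current cost after deciding.

**Definition 1** A Lipschitz function $\psi$ on a convex set is *pseudoconvex* if its sublevel sets are convex and, at every interior point $p$ of differentiability, $\psi(q)<\psi(p)$ implies $\langle\nabla\psi(p),q-p\rangle<0$.

Among Lipschitz functions, this includes the classical differentiable pseudoconvex functions [21] and all convex functions.

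**Assumption 2** Each $\psi^t$ is Lipschitz and pseudoconvex on $\Omega$.

Let $g^t(p)=\nabla\psi^t(p)/\|\nabla\psi^t(p)\|$, with $g^t(p)=0$ if the gradient vanishes. This is defined almost everywhere.

**Assumption 3** There is $G>0$ such that, for every $t$ and almost every $p\in\Omega$,

$$\psi^t(p)-\psi^t(z^*(t))\le G\langle g^t(p),p-z^*(t)\rangle. \tag{1}$$

The next lemma shows that (1) requires no lower bound on slopes or curvature. Part (a) is a classical argument for normalized gradients; compare [22, Sect. 3.2].

**Lemma 1** *Under Assumption 2, inequality (1) holds in each of the following cases.*

*(a) $\psi^t$ is pseudoconvex and $L$-Lipschitz on $\Omega+r\mathbb B$, and $G=L\max\{1,D/r\}$.*

*(b) $\psi^t$ is convex and $L$-Lipschitz on $\Omega$, and $G=L$.*

*(c) On $\Omega$, $\nabla\psi^t$ is bounded by $L$, $L_1$-Lipschitz and $\beta$-strongly pseudomonotone, and $G=L(1+L_1/(2\beta))$.*

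In (c), which is the setting of [1], strong pseudomonotonicity means that $\langle\nabla\psi^t(q),p-q\rangle\ge0$ implies $\langle\nabla\psi^t(p),p-q\rangle\ge\beta\|p-q\|^2$.

### 2.3 Online distributed three-value algorithm

Set

$$\varepsilon=\frac DT,\quad \mu=\frac{r_0}{4mT^2},\quad J=1+\lceil\log_2T\rceil,\quad K=16(m+2\ln T),\quad \kappa=\frac1{100},\quad \eta=\frac{10^{-7}}{mKJ}.$$

We first describe one learner with access to values of $\psi^t$. Its state is a $1$-Lipschitz function $W:\Omega\to\mathbb R$, initially zero. Define

$$U_W(v)=\max_{z\in\Omega}\{\langle v,z\rangle-W(z)\}.$$

This function is convex and Lipschitz. For almost every $v$, the maximizer is unique and equals $Z(v)=\nabla U_W(v)$. With $v\sim\mathcal N(0,I/K)$, put

$$x=\mathbb E_vZ(v)\in\Omega,\qquad Y=Y(v)=Z(v)-x.$$

The spread of $Y$ represents the learner's uncertainty. It is summarized by the following matrix.

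**Lemma 2** *There is a symmetric positive definite matrix $A$ with*

$$A^2=\mathbb E_v\frac{YY^{\mathrm T}}{\|A^{-1}Y\|}+\varepsilon^2I, \tag{2}$$

*where the fraction is zero at $Y=0$. Moreover, $\mathbb E_v\|A^{-1}Y\|\le m$ and $\varepsilon I\preceq A\preceq2DI$.*

One round consists of four steps.

1. Draw $\upsilon$ uniformly from $\mathbb B$ and play
$$p=(1-1/T)x+(z_0+r_0\upsilon/2)/T. \tag{3}$$

2. Independently draw $\rho$ uniformly from $\{2^j\varepsilon:0\le j<J\}$ and $\zeta_1,\zeta_2,\zeta_3\sim\mathcal N(0,I)$. Set
$$u=(A^2+\rho^2I)^{1/2}\zeta_1,\qquad u'=u+A\zeta_2,\qquad M=\rho(A^2+\rho^2I)^{-1/2}.$$

3. Use three values to compute
$$s=\operatorname{sgn}\big(\psi^t(p+\mu u/\|u\|)-\psi^t(p)\big),\qquad s'=\operatorname{sgn}\big(\psi^t(p+\mu u'/\|u'\|)-\psi^t(p)\big).$$

4. Writing $y=z-x$, define
$$h(z)=\eta\,\mathbf 1\{ss'=-1\}\Big(s\langle\zeta_1,My\rangle+\kappa|\langle\zeta_3,My\rangle|-\kappa|\langle\zeta_1,My\rangle|\Big), \tag{4}$$
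and replace $W$ by
$$W^+(z)=\min_{q\in\Omega}\{W(q)+h(q)+\|z-q\|\}. \tag{5}$$

By (3), $\|p-x\|\le\varepsilon$ and $p+\frac{r_0}{2T}\mathbb B\subset\Omega$. Thus all queries are feasible and lie within $\mu$ of the decision.

In the network, each agent maintains $\tau$ copies of this learner and uses copy $t\bmod\tau$ in round $t$. It evaluates its own cost at the three points and floods the two differences, tagged with its label and the round. Before that copy is used again, every agent can sum the differences and obtain $s,s'$. The common seed keeps all agents' copies identical.

## 3 Main results

**Theorem 1** *Under Assumptions 1–3, the three-value algorithm of Sect. 2.3 satisfies, for every $i\in\mathcal V$,*

$$\mathbb E\,\mathcal R_i^d(T)\le C\,G\,nB\,m(m+\ln T)(\ln T)^2\,(D+\Theta_T).$$

*It uses neither $G$ nor $\Theta_T$, and its decisions depend on the costs only through two comparisons of values of $\psi^t$ per round.*

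With the other parameters fixed, the regret is $O((1+\Theta_T)\ln^3T)$. It is sublinear whenever $\Theta_T=o(T/\ln^3T)$, whereas the bound in [1] needs $\Theta_T=o(\sqrt T/\ln T)$.

**Theorem 2** *Let $\Omega=\mathbb B$, $m\ge3$, and let $P$ be an integer with $1\le P\le T/m$. Consider any randomized algorithm whose queries lie in a fixed bounded set. Queries may be adaptive within a round, and communication may be instantaneous. In each case below there is a cost sequence with $\Theta_T\le P$ for which the stated bound holds for a given agent $i$.*

*(a) For a two-value algorithm, $\mathbb E\,\mathcal R_i^d(T)\ge c\sqrt{mPT}\,(P/T)^{1/(m-2)}$.*

*(b) For a one-value algorithm, $\mathbb E\,\mathcal R_i^d(T)\ge cT\,(P/T)^{1/(m-2)}$.*

*(c) If the only feedback is one comparison of values of $\psi^t$ per round, $\mathbb E\,\mathcal R_i^d(T)\ge c\sqrt{mPT}$.*

*The costs are continuously differentiable, pseudoconvex on $\mathbb R^m$ and $1$-Lipschitz on $3\mathbb B$, and have unique minimizers. In particular, Assumptions 2–3 hold with $G=1$. In (c) they are convex.*

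The hard costs have extremely small curvature in places. Theorem 2 therefore makes no claim about the subclass with $\beta$ bounded away from zero.

For completeness, we record a two-value upper bound. It combines Lemma 3 below with sign-based descent [9] and the standard analysis of [4].

**Proposition 1** *Under Assumptions 1–3, if a bound $\Theta_T\le P$ is known, a two-value algorithm has $\mathbb E\,\mathcal R_i^d(T)\le CG\sqrt{nB\,mTD(D+P)}$.*

**Corollary 1** *Let $n=B=1$, $\Omega=\mathbb B$, $m\ge2+\ln T$, and let $1\le P\le T/m$ be an integer. Over costs satisfying Assumptions 2–3 with $G=1$ and $\Theta_T\le P$, the minimax expected regret with feasible queries is as follows.*

| Values per round | Minimax regret |
|---|---|
| one | of order $T$ |
| two | of order $\sqrt{mPT}$ |
| three or more | between $P/2$ and $Cm^2P\ln^2T$ |

We first present the lemmas needed for Theorem 1. Fix a round, condition on $W$, and omit the time index. The first lemma shows that a comparison usually returns the sign of a directional derivative, however flat or nonsmooth the cost is.

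**Lemma 3** *For every fixed unit vector $e$, the point $p$ in (3) satisfies*

$$\Pr\{\operatorname{sgn}(\psi(p+\mu e)-\psi(p))\ne\operatorname{sgn}\langle g(p),e\rangle\}\le1/(2T).$$

For a unit vector $g$, put

$$w=\|Ag\|,\qquad \sigma^2=w^2+\rho^2,\qquad \bar s=\operatorname{sgn}\langle g,u\rangle,\qquad F=\mathbf 1\{\langle g,u\rangle\langle g,u'\rangle<0\}.$$

**Lemma 4** *Fix $g$ and $\rho$. Taking expectations over $\zeta_1,\zeta_2,\zeta_3$, the following hold for every $y\neq0$.*

*(a) $\mathbb EF\le w/(\pi\sigma)$, and $\mathbb E[F\bar s\langle\zeta_1,My\rangle]=\Lambda_\rho\langle g,y\rangle$, where $0\le\Lambda_\rho\le w\rho/(5\sigma^2)$.*

*(b) The function $\chi_\rho(y)=\mathbb E[F(|\langle\zeta_3,My\rangle|-|\langle\zeta_1,My\rangle|)]$ satisfies*
$$0\le\chi_\rho(y)\le\frac{w\rho}{\pi\sigma^2}|\langle g,y\rangle|.$$

*(c) If $\rho\le w\le2\rho$, then $\Lambda_\rho\ge1/32$ and $\chi_\rho(y)\ge\langle g,y\rangle^2/(6000\|My\|)$.*

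*(d) If $f$ is convex and Lipschitz and $\xi$ is a fixed linear combination of $M\zeta_1,M\zeta_3$, then $\mathbb E[Ff(\xi)]\le\mathbb EF\cdot\mathbb Ef(\xi)$.*

Next, define the Bregman divergence and its mean:

$$d_v(\xi)=U_W(v+\xi)-U_W(v)-\langle\xi,Z(v)\rangle\ge0,\qquad \mathcal D(\xi)=\mathbb E_vd_v(\xi).$$

The function $\mathcal D$ is convex and Lipschitz. The Chernoff bound gives $\Pr\{\|v\|>1/2\}\le2^{m/2}e^{-K/16}\le T^{-2}$. Since $\mathbb E\|v\|^2\le1$, it follows that

$$\mathbb E\big[\|v\|\mathbf 1\{\|v\|>1/2\}\big]\le1/T. \tag{6}$$

**Lemma 5** *For fixed $\rho$, $0\le\alpha\le1/K$ and $\zeta\sim\mathcal N(0,I)$, we have $\mathbb E\,\mathcal D(\alpha M\zeta)\le K\alpha^2m\rho$.*

These lemmas explain the role of the third value. An update at scale $\rho$ incurs a noise cost proportional to $\rho$, but occurs with probability at most $w/\rho$. Its expected cost is thus proportional to $w$, the uncertainty in the gradient direction alone. The absolute-value terms in (4) pay for a cost of this order, as the next lemma shows.

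Let $\bar h$ be (4) with $s,s'$ replaced by $\operatorname{sgn}\langle g(p),u\rangle$ and $\operatorname{sgn}\langle g(p),u'\rangle$. For continuous $f$ on $\Omega$, write

$$\Xi(f)=f(z^*)+\mathbb E_v[U_{W+f}(v)-U_W(v)].$$

**Lemma 6** *Let $r=\langle g(p),p-z^*\rangle\ge0$. Then $\mathbb E[\Xi(\bar h)\mid p]\le(\eta/J)(2\varepsilon-r/64)$.*

**Proof of Lemmas 1–6** See the Appendix. □

**Proof of Theorem 1** Consider one copy of the learner and number its rounds consecutively. There are at most $T$ of them, and their minimizers have path length at most $\Theta_T$. Repeat the last minimizer once, and define

$$V_t=W_t(z^*(t))+\mathbb E_vU_{W_t}(v).$$

Since $\mathbb Ev=0$, the definition of $U_W$ gives $V_t\ge0$ and $V_1\le D\,\mathbb E\|v\|\le D$. From (5),

$$W_{t+1}(z^*(t+1))\le(W_t+h_t)(z^*(t))+\|z^*(t+1)-z^*(t)\|,$$

$$U_{W_{t+1}}(v)\le U_{W_t+h_t}(v)+D(\|v\|-1)_+.$$

Together with (6), these give

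$$V_{t+1}\le V_t+\Xi(h_t)+\|z^*(t+1)-z^*(t)\|+\varepsilon. \tag{7}$$

Given $W_t,\rho,\zeta_1,\zeta_2,\zeta_3$, Lemma 3 shows that $h_t\ne\bar h_t$ with probability at most $1/T$. Both functions are bounded in absolute value by $\eta D(2\|\zeta_1\|+\|\zeta_3\|)$, and $\Xi$ is $2$-Lipschitz in the supremum norm. Hence

$$\mathbb E\,\Xi(h_t)\le\mathbb E\,\Xi(\bar h_t)+12\sqrt m\,\eta D/T\le\mathbb E\,\Xi(\bar h_t)+\varepsilon.$$

Apply Lemma 6, sum (7), and use $V_t\ge0$. We obtain

$$\frac{\eta}{64J}\sum_t\mathbb Er_t\le D+\Theta_T+4T\varepsilon=5D+\Theta_T.$$

By (1), the regret in round $t$ is at most $Gr_t$ almost surely. Summing over the $\tau$ copies and using $J/\eta=10^7mKJ^2$ proves the theorem. □

We turn to the lower bound. The idea is to hide rare informative rounds among rounds in which every comparison is random.

Let all queries lie in $R\mathbb B$, with $R\ge3$. Put $k=m-2$ and write $z=(z',z'')\in\mathbb R^2\times\mathbb R^k$. Fix $0<\gamma\le1/8$ and a point $\theta=(0,\theta'')$ with $\|\theta\|\le1/4$. With $e_\alpha=(\cos\alpha,\sin\alpha)$ and $N=65(2R+1)/\gamma$, define

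$$\phi(y)=\int_0^{2\pi}e^{-N\alpha}\langle e_\alpha,y\rangle_+^2\,\mathrm d\alpha,\qquad y\in\mathbb R^2.$$

This function is continuously differentiable, homogeneous of degree two, and minimized at $0$. It is strictly convex, since its Hessian at $y\ne0$ is at least $\pi e^{-2\pi N}I$. For a large parameter $H$, define two kinds of random functions $f$ with minimizer $z^*$.

- **Signal.** Let $z^*$ be uniform on $\theta+\gamma\mathbb B$, and set $f(z)=f_0(z)=\|z-z^*\|^2$.
- **Mask.** Draw independently $X$ uniform in the Frobenius unit ball of $\mathbb R^{2\times k}$, $\xi$ uniform in the unit disc, and $O$ uniform in the orthogonal group $O(2)$. Set
$$y(z)=z'+\gamma(Xz''+\xi),\qquad z^*=(-\gamma(X\theta''+\xi),\theta''),$$
$$f_0(z)=\phi(Oy(z)),\qquad f(z)=f_0(z)+H^{-1}\|z-z^*\|^2.$$

In both cases $f$ is strictly convex and $\|z^*-\theta\|\le2\gamma$. Let $P_0(a,b)$ and $P_1(a,b,\theta)$ be the probability of $f_0(a)<f_0(b)$ for a mask and a signal, respectively. Note that $P_0$ does not depend on $\theta$.

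**Lemma 7** *For all distinct $a,b\in R\mathbb B$, we have $1/32\le P_0(a,b)\le31/32$.*

Now let $f$ be a signal with probability $\varpi$ and a mask otherwise. Independently, let $o$ be uniform on $[0,1]$ and $\varsigma$ uniform on $[H,2H]$. A learner queries $o+e^{-\varsigma}f$ at $a$, and then at a point $b\ne a$ that may depend on the first answer. A repeated query gives no information, so requiring $b\neq a$ loses no generality.

In the *ideal experiment*, the answers are instead $o$ and $o+Se^{-\varsigma}\|b-a\|$. Here $S\in\{-1,1\}$ is drawn afresh with

$$\Pr\{S=1\}=(1-\varpi)P_0(a,b)+\varpi P_1(a,b,\theta). \tag{8}$$

**Lemma 8** *As $H\to\infty$, the total variation distance between these two pairs of answers tends to zero, uniformly in $\theta$, $\varpi$ and the query rule.*

**Proof of Lemmas 7–8** See the Appendix. □

**Proof of Theorem 2** Give the entire cost to agent 1, give zero costs to the others, and regard the network as one learner. Use $P$ independent blocks of length $\ell=\lfloor T/P\rfloor\ge m$, and repeat the last cost in any remaining rounds. In each block draw $\theta''$ uniformly from the ball of radius $1/4$ in $\mathbb R^k$.

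(a) Set

$$\varpi=\frac1{12}\sqrt{k/\ell},\qquad \delta=\frac{e^{-4}}8(3\ell)^{-1/k},\qquad \gamma=\min\Big\{\delta,\frac1{8T}\Big\}.$$

Given $\theta$, draw $(f,o,\varsigma)$ independently in each round, and let

$$\psi^t(z)=o+e^{-\varsigma}f(z)-\mathbf 1\{\text{signal}\}\,\frac\delta2\Big(1-\frac{\|z-z^*\|^2}{\delta^2}\Big)_+^2. \tag{9}$$

Mask costs are strictly convex. Signal costs are radial about $z^*$, with positive radial derivative away from $z^*$. Thus all costs are continuously differentiable and pseudoconvex, with unique minimizer $z^*\in\Omega$. The last term of (9) is $0.77$-Lipschitz, so for large $H$ the costs are $1$-Lipschitz on $3\mathbb B$. Also, $\Theta_T\le(P-1)/2+4\gamma T\le P$.

Fix a block, and condition on the earlier blocks and the learner's seed. Let $E$ be the event that some query of agent 1 or decision of agent $i$ in this block lies within $2\delta$ of $\theta$. There are at most $3\ell$ such points.

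The last term of (9) vanishes outside $\theta+2\delta\mathbb B$. Deleting it leaves the interaction unchanged until $E$ occurs, and so does not change $\Pr(E)$. Let $\mathbb P$ be the joint law of $\theta$ and the answers when every round is ideal. Applying Lemma 8 round by round gives $\Pr(E)\le\mathbb P(E)+1/4$ for sufficiently large $H$.

Let $\mathbb Q$ be the corresponding ideal law with $\varpi=0$. Under $\mathbb Q$ the answers are independent of $\theta$, so

$$\mathbb Q(E)\le3\ell(8\delta)^k=e^{-4k}.$$

The laws $\mathbb P$ and $\mathbb Q$ differ only in the Bernoulli parameters (8), and by at most $\varpi$ in each round. Bounding each Bernoulli divergence by the $\chi^2$-divergence, Lemma 7 and the chain rule give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\ell\varpi^2}{(1/32)(31/32)}\le\frac k4.$$

Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$. Therefore $\mathbb P(E)\le1/4$ and $\Pr(E)\le1/2$.

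Each decision is thus farther than $2\delta$ from $\theta$ with probability at least $1/2$. Independently of the decision and of $\theta$, the round is a signal round with probability $\varpi$. When both occur, its regret is at least $\delta/2$. All other regrets are nonnegative, so the expected total is at least

$$P\ell\varpi\delta/4\ge c\sqrt{mPT}\,(P/T)^{1/k}.$$

Some deterministic cost sequence attains at least this average.

(b) Use the same construction with $\varpi=1$. The single ideal answer is independent of $\theta$, so $\mathbb P(E)\le e^{-4k}$ directly. The expected regret is at least $P\ell\delta/4\ge cT(P/T)^{1/k}$.

(c) Keep $\varpi$ as in (a), take $\delta=e^{-4}/8$, and define $\gamma$ as before. Use the convex cost $f/8$ in signal rounds and $e^{-H}f$ in mask rounds. A comparison is unchanged by positive scaling and shifts, so Lemma 8 applies to its outcome.

For each round separately, apply the argument of (a) to $E_t=\{\|z_i(t)-\theta\|\le2\delta\}$. Since $\mathbb Q(E_t)\le e^{-4k}$, we get $\Pr(E_t)\le1/2$. Outside $E_t$, a signal round costs at least $\delta^2/8$. The expected regret is at least $P\ell\varpi\delta^2/16\ge c\sqrt{mPT}$. □

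**Proof of Proposition 1** Use $\tau$ interleaved copies, each storing a point $x\in\Omega$. Play (3), draw a uniform unit vector $e$, and obtain $s=\operatorname{sgn}(\psi^t(p+\mu e)-\psi^t(p))$. Replace $x$ by the projection of $x-\alpha se$ onto $\Omega$.

Moving the minimizer by a distance $d$ changes its squared distance to $x$ by at most $2Dd$. Expanding squared distances and summing over the copies therefore gives

$$\sum_t\langle s_te_t,x_t-z^*(t)\rangle\le\frac{\tau D(D+2P)}{2\alpha}+\frac{\alpha T}2.$$

By symmetry, $\mathbb E[\operatorname{sgn}\langle g,e\rangle\,e]=c_mg$, where $c_m=\mathbb E|e_1|\ge(2m)^{-1/2}$. By Lemma 3 and $\|p-x\|\le\varepsilon$, each summand has expectation at least $c_m\mathbb Er_t-2\varepsilon$. Take $\alpha=\sqrt{\tau D(D+2P)/T}$ and apply (1). □

**Proof of Corollary 1** Here $(P/T)^{1/(m-2)}\ge1/e$, and regret never exceeds $2T$. Theorems 1–2 and Proposition 1 give all entries except the lower bound $P/2$. For that bound, use $P$ blocks with cost $\|z-\theta\|$, where $\theta$ is independently and uniformly one of two opposite points of norm $1/2$. The first round of each block costs at least $1/2$ in expectation. □

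## 4 An example

We give an analytical example. Six agents on a $4$-strongly connected digraph track a target $z^*(t)\in\mathbb B\subset\mathbb R^{12}$. Their local costs are arbitrary, subject to

$$\sum_{i=1}^6\psi_i^t(z)=\varphi_t\big(f_t(z)\big).$$

Here $f_t$ is convex and $1$-Lipschitz on $3\mathbb B$, with minimum value $0$ at $z^*(t)$. The unknown response curve $\varphi_t$ is continuously differentiable on $[0,\infty)$, with $0<\varphi_t'\le1$ on $(0,\infty)$. One instance is a saturating sensor, $\varphi_t(a)=b_t(1-e^{-a/b_t})$, with $b_t>0$ arbitrarily small.

Such sums can be nonsmooth and nonconvex, and need not have any modulus of strong pseudomonotonicity. Lemma 1(a) nevertheless gives $G=1$. If the target travels a total distance of at most one, three values per round give regret $O(\ln^3T)$. Up to additive constants absorbed in $\varphi_t$, the costs (9) have this form. Hence every two-value algorithm with bounded queries has worst-case regret $\Omega(T^{2/5})$ in the same model.

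## 5 Conclusions

For Lipschitz pseudoconvex sums satisfying (1), three exact values per round give dynamic regret linear in the path length, up to factors polynomial in the dimension, the network delay and $\ln T$. From dimension five on, two values cannot do so. It remains open whether the three-value guarantee can be achieved in polynomial time or by anonymous agents that only average their states. We have not determined its optimal dependence on $m$, or the exact two-value exponent in fixed dimension.

## Appendix

### Proof of Lemma 1

Let $p$ be an interior point of differentiability. If $\nabla\psi(p)=0$, then $p$ is a minimizer by Definition 1, and (1) holds. Otherwise $p$ is not a minimizer, so $d=\langle g,p-z^*\rangle>0$.

(a) If $d\le r$, the point $q=z^*+dg$ lies in $\Omega+r\mathbb B$ and satisfies $\langle g,q-p\rangle=0$. Hence $\psi(p)\le\psi(q)\le\psi(z^*)+Ld$. If $d>r$, then $\psi(p)-\psi(z^*)\le LD\le LDd/r$.

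(b) Convexity gives $\psi(p)-\psi(z^*)\le\langle\nabla\psi(p),p-z^*\rangle\le Ld$.

(c) Optimality of $z^*$ and strong pseudomonotonicity give $\beta\|p-z^*\|^2\le\langle\nabla\psi(p),p-z^*\rangle\le Ld$. Substitute this into

$$\psi(p)-\psi(z^*)\le\langle\nabla\psi(p),p-z^*\rangle+\tfrac{L_1}2\|p-z^*\|^2.\qquad\square$$

### Proof of Lemma 2

Over invertible matrices $X$, minimize

$$\mathbb E_v\|XY\|+\tfrac{\varepsilon^2}2\|X\|_{\mathrm F}^2-\ln|\det X|.$$

This function tends to infinity as $X$ becomes singular or unbounded. It is invariant under left multiplication by orthogonal matrices, and strictly convex on positive definite matrices. Thus it has a unique positive definite global minimizer $X$. Differentiating along $(I+aE)X$ at $a=0$, for all matrices $E$, gives

$$\mathbb E_v\frac{XYY^{\mathrm T}X}{\|XY\|}+\varepsilon^2X^2=I.$$

With $A=X^{-1}$ this is (2), and its trace gives $\mathbb E_v\|A^{-1}Y\|\le m$.

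Let $e$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. Then $\|A^{-1}Y\|\ge|\langle e,Y\rangle|/\lambda$. Since $\|Y\|\le D$, equation (2) yields $\varepsilon^2\le\lambda^2\le\lambda D+\varepsilon^2$. Hence $\varepsilon\le\lambda\le D+\varepsilon\le2D$. □

### Proof of Lemma 3

Restrict $\psi$ to a line parallel to $e$, parametrized by arc length $a$. Its minimizers on that line in $\Omega$ form an interval $[a_-,a_+]$. The restriction is nonincreasing before this interval and nondecreasing after it. Consider an interior point where $\psi$ is differentiable.

- If $a>a_+$, Definition 1 makes the derivative along $e$ positive. The value at $a+\mu$ is then strictly larger.
- If $a<a_--\mu$, the derivative is negative and the value at $a+\mu$ is strictly smaller.
- If $a_-<a<a_+-\mu$, the derivative and the difference are both zero.

The remaining parameters have total length at most $2\mu$.

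The point $p$ is uniform on a ball of radius $d=r_0/(2T)$. Let $b_m$ be the volume of the $m$-dimensional unit ball. An inscribed double cone shows that $b_{m-1}/b_m\le m/2$. By Rademacher's and Fubini's theorems, the probability of a mismatch is at most $2\mu b_{m-1}/(b_md)\le m\mu/d=1/(2T)$. □

### Proof of Lemma 4

Put $\lambda=w/\sigma$ and $\hat g=(A^2+\rho^2I)^{1/2}g/\sigma$, a unit vector. The variables $a=\langle\hat g,\zeta_1\rangle$ and $b=\langle Ag,\zeta_2\rangle/w$ are independent standard normals, and

$$\bar s=\operatorname{sgn}a,\qquad F=\mathbf 1\{a(a+\lambda b)<0\},\qquad \langle\hat g,My\rangle=\frac\rho\sigma\langle g,y\rangle. \tag{10}$$

The component of $\zeta_1$ orthogonal to $\hat g$ is centered and independent of $(a,b)$.

(a) The event $F=1$ consists of two wedges adjacent to the $b$-axis, each of angle $\omega=\arctan\lambda$. Polar coordinates give

$$\mathbb EF=\frac\omega\pi\le\frac\lambda\pi,\qquad \mathbb E[F|a|]=\frac{1-\cos\omega}{\sqrt{2\pi}}\le\frac\lambda5.$$

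By (10), the claim holds with $\Lambda_\rho=(\rho/\sigma)\mathbb E[F|a|]$.

(b) Write $q=My=q_1\hat g+q_\perp$ with $q_\perp\perp\hat g$. For a standard normal $\nu$, define

$$\Gamma(a)=\mathbb E_\nu\big|q_1a+\|q_\perp\|\nu\big|,\qquad \Pi(a)=\mathbb E[F\mid a]=\Pr\{\nu>|a|/\lambda\}.$$

Both functions are even. In $|a|$, $\Gamma$ is nondecreasing and $\Pi$ is nonincreasing. For an independent copy $a'$ of $a$,

$$\chi_\rho(y)=\mathbb E\Pi\,\mathbb E\Gamma-\mathbb E[\Pi\Gamma]=\tfrac12\mathbb E\big[(\Pi(a)-\Pi(a'))(\Gamma(a')-\Gamma(a))\big]. \tag{11}$$

The integrand is nonnegative. Since $\Gamma$ is $|q_1|$-Lipschitz, we also have $\chi_\rho(y)\le\mathbb EF\,(\mathbb E\Gamma-\Gamma(0))\le|q_1|\mathbb EF$. Now use (a) and (10).

(c) Here $\lambda\ge1/\sqrt2$ and $\rho/\sigma\ge1/\sqrt5$. Thus $\Lambda_\rho\ge(1-\sqrt{2/3})/\sqrt{10\pi}\ge1/32$. For $a\ge1$,

$$\Gamma'(a)=|q_1|\Pr\{\|q_\perp\||\nu|<|q_1|a\}\ge|q_1|\Pr\{|\nu|<|q_1|/\|q\|\}\ge\frac{q_1^2}{2\|q\|}.$$

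Also, $\Pi(1)-\Pi(2)\ge\Pr\{\sqrt2<\nu\le2\}\ge0.055$. Restricting (11) to $\{|a|\le1,\ |a'|\ge2\}$ and its mirror image gives

$$\chi_\rho(y)\ge0.68\cdot0.045\cdot0.055\,\frac{q_1^2}{2\|q\|}\ge\frac{q_1^2}{1200\|q\|}\ge\frac{\langle g,y\rangle^2}{6000\|My\|}.$$

(d) The function $a\mapsto\mathbb E[f(\xi)\mid a]$ is convex. Its even part is therefore nondecreasing in $|a|$, and its odd part contributes to neither side. The covariance identity used in (11) proves the claim. □

### Proof of Lemma 5

Let $\tilde U(v)=U_W(v)-\langle v,x\rangle$, so that $\nabla\tilde U=Y$ and $\mathcal D(\xi)=\mathbb E_v[\tilde U(v+\xi)-\tilde U(v)]$. The vector $v+\alpha M\zeta$ has the law of $\Sigma v$, where $\Sigma=(I+K\alpha^2M^2)^{1/2}$.

Since $0\prec M\preceq I$, we have $I\preceq\Sigma\preceq2I$ and $\|(\Sigma-I)y\|\le\frac12K\alpha^2\|My\|$. By convexity,

$$\mathbb E\,\mathcal D(\alpha M\zeta)\le\mathbb E_v\langle Y(\Sigma v),(\Sigma-I)v\rangle\le\tfrac12K\alpha^2\,\mathbb E_v\big[\|MY(\Sigma v)\|\,\|v\|\big].$$

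At any point of $\mathbb B$, the density of $\Sigma v$ is at most $e^{K^2\alpha^2/2}\le2$ times that of $v$. Hence the event $\|v\|\le1/2$ contributes at most $\mathbb E_v\|MY\|$ to the last expectation. By (6), its complement contributes at most $D/T=\varepsilon$.

Finally, $\|MY\|\le\rho\|A^{-1}Y\|$, so Lemma 2 gives $\mathbb E_v\|MY\|\le m\rho$. Since $\varepsilon\le\rho$, the result follows. □

### Proof of Lemma 6

If $g=g(p)=0$, then $\bar h=0$ and $r=0$, so the claim holds. Assume $\|g\|=1$. Let $\mathcal X$ consist of the eight vectors $\eta M((\pm1\pm\kappa)\zeta_1\pm\kappa\zeta_3)$.

Suppose $F=1$ and fix $v$. In (4), replace $|\langle\zeta_3,My\rangle|$ by a supporting linear function at $y=Y(v)$, chosen from $\pm\langle\zeta_3,My\rangle$. This gives $\xi_1,\xi_2\in\mathcal X$ with

$$\bar h(z)\ge\min_j\langle\xi_j,z-x\rangle,$$

and equality holds at $z=Z(v)$. Therefore

$$U_{W+\bar h}(v)\le\max_j\{U_W(v-\xi_j)+\langle\xi_j,x\rangle\}=U_W(v)+\max_j\{-\langle\xi_j,Y\rangle+d_v(-\xi_j)\}.$$

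Since $\mathcal X=-\mathcal X$ and $d_v\ge0$, for either value of $F$ we obtain

$$\Xi(\bar h)\le\bar h(z^*)-\mathbb E_v\bar h(Z(v))+F\sum_{\xi\in\mathcal X}\mathcal D(\xi). \tag{12}$$

We bound the expectations of these three terms. Lemma 2 gives $\varepsilon\le w\le2D$, so some scale satisfies $\rho\le w\le2\rho$. The scales are dyadic, and hence

$$\sum_\rho\frac{w\rho}{w^2+\rho^2}\le\sum_\rho\min\{\rho/w,w/\rho\}\le4.$$

For the first term, Lemma 4 gives $1/32\le\sum_\rho\Lambda_\rho\le4/5$ and $\kappa\sum_\rho\chi_\rho(y)\le|\langle g,y\rangle|/64$. For $y=z^*-x$ we have $|\langle g,y\rangle+r|\le\varepsilon$. Since $r\ge0$,

$$\mathbb E\,\bar h(z^*)\le\frac\eta J\Big(\varepsilon-\frac r{64}\Big). \tag{13}$$

In the second term, the linear part vanishes because $\mathbb E_vY=0$, and every $\chi_\rho$ is nonnegative. Keep only a scale with $\rho\le w\le2\rho$. At that scale $\|MY\|\le w\|A^{-1}Y\|$, so Lemma 4(c) and (2) yield

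$$\mathbb E\,\mathbb E_v\bar h(Z(v))\ge\frac{\eta\kappa}{6000Jw}\,\mathbb E_v\frac{\langle g,Y\rangle^2}{\|A^{-1}Y\|}=\frac{\eta\kappa(w^2-\varepsilon^2)}{6000Jw}\ge10^{-6}\frac\eta J(w-\varepsilon). \tag{14}$$

For the third term, fix $\rho$. Each of the eight vectors has the law of $\alpha M\zeta$ with $\alpha^2\le2\eta^2\le K^{-2}$. Lemmas 4(a), 4(d) and 5 give

$$\mathbb E\Big[F\sum_{\xi\in\mathcal X}\mathcal D(\xi)\Big]\le8\cdot\frac w{\pi\rho}\cdot2K\eta^2m\rho\le6\cdot10^{-7}\frac\eta Jw. \tag{15}$$

Substituting (13)–(15) into (12) proves the lemma. □

### Proof of Lemma 7

We first show that, for $\vartheta\in[5\pi/4,3\pi/2]$ and $0<\omega<\pi$,

$$\phi(e_{\vartheta-\omega})\ge e^{N\omega/8}\phi(e_\vartheta). \tag{16}$$

For $\alpha\in[\pi/2,3\pi/2]$, a change of variable shows that $\phi(e_\alpha)$ is a fixed positive multiple of $e^{-N\alpha}$. This proves (16) when $\vartheta-\omega\ge\pi/2$.

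Otherwise $\vartheta-\omega\in[\pi/4,\pi/2]$. Integrating over that interval alone gives $\phi(e_{\vartheta-\omega})\ge(\pi/8)e^{-N\pi/2}$, whereas $\phi(e_\vartheta)\le\pi e^{-3N\pi/4}$. Since $N\ge6$, (16) follows again.

Now fix $a\ne b$. The difference $y(b)-y(a)$ is almost surely nonzero and does not depend on $\xi$. Given $X$, the line through $y(a)$ and $y(b)$ passes within $\gamma/4$ of the origin only when $\xi$ lies in a strip of width $1/2$. This has probability at most $1/\pi<1/2$.

Outside that event, let $\omega\in(0,\pi)$ be the angle between the two points. Their norms are at most $2R+1$. Along a line at distance $d$ from the origin, the derivative of $\ln\|y\|$ with respect to polar angle has absolute value at most $\|y\|/d$. Hence

$$\big|\ln(\|y(b)\|/\|y(a)\|)\big|\le4(2R+1)\omega/\gamma.$$

With probability $1/16$ over $O$, the polar angle $\vartheta$ of $Oy(a)$ lies in $[5\pi/4,3\pi/2]$ and that of $Oy(b)$ is $\vartheta-\omega$. In this case homogeneity and (16) give

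$$\ln\big(f_0(b)/f_0(a)\big)\ge\big(N/8-8(2R+1)/\gamma\big)\omega>0.$$

Thus $P_0(a,b)\ge1/32$. Exchanging $a$ and $b$ gives the upper bound. □

### Proof of Lemma 8

Write $b=a+\lambda e$ with $\|e\|=1$, and put

$$\Delta_0=\int_0^1\langle\nabla f_0(a+q\lambda e),e\rangle\,\mathrm dq.$$

For $\lambda>0$ this equals $(f_0(b)-f_0(a))/\lambda$. Write the signal minimizer as $\theta+\gamma\upsilon$ with $\upsilon$ uniform in $\mathbb B$. For each realization of the underlying randomness, $\Delta_0$ is then continuous in $(a,e,\lambda,\theta)$. These parameters range over a compact set if we include $\lambda=0$.

For each fixed parameter, $\Pr\{\Delta_0=0\}=0$. For a signal, this follows from $\Delta_0=2\langle a-z^*,e\rangle+\lambda$. For a mask, the vector $d=e'+\gamma Xe''$ is almost surely nonzero. Strict convexity of $\phi$ makes $\Delta_0$ strictly increasing as $\xi$ moves along $d$, so its zero set in $\xi$ is null.

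It follows that, for both types,

$$\sup_{a,e,\lambda,\theta}\Pr\{|\Delta_0|\le\iota\}\to0\quad\text{as }\iota\to0. \tag{17}$$

Otherwise there would be convergent parameters and $\iota_j\to0$ for which these events have probability bounded below. With positive probability, infinitely many of the events would occur. Continuity would then force $\Delta_0=0$ at the limiting parameter, a contradiction.

On $R\mathbb B$, the functions $f$ and their gradients are bounded uniformly in the randomness, $\theta$ and $H\ge1$. In the rest of the proof, implied constants may depend on these bounds.

Given $(f,\varsigma)$, the first answer is uniform on a unit interval shifted by $O(e^{-H})$. At a total variation cost of $O(e^{-H})$, replace it by a uniform variable on $[0,1]$ that is independent of $f$, $f_0$ and $\varsigma$. The second query $b$ is then independent of these as well. The second answer equals the first plus

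$$e^{-\varsigma}\|b-a\|\Delta,\qquad \Delta=\frac{f(b)-f(a)}{\|b-a\|}=\Delta_0+O(1/H).$$

By (17), $|\Delta_0|\ge H^{-1/2}$ except with uniformly vanishing probability. On that event, for large $H$, we have $\operatorname{sgn}\Delta=\operatorname{sgn}\Delta_0$ and $|\ln|\Delta||\le\ln H$.

Given $f$, $f_0$ and the first answer, $\varsigma-\ln|\Delta|$ is therefore within total variation $(\ln H)/H$ of the uniform law on $[H,2H]$. Replacing it by that law gives the ideal experiment, because $\operatorname{sgn}\Delta_0$ has distribution (8). □
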